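# On Redundant Parity Checks and the Number of Decoding Rounds for MDS Product Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative erasure decoding of the product of two MDS codes of length $n$ and constant redundancy $t$. Schwartz, Siegel, and Vardy showed that $r$ alternating rounds of row and column decoding have threshold erasure probability $n^{-1-1/e}$, with $e=2r$ for $t=1$ and $e=\Theta(t^r)$ for $t\ge2$. We ask how large $e$ can be if each round applies, in parallel, an arbitrary fixed set of parity checks of the product code.

For $t=1$ and $n^{a+o(1)}$ checks we find the best $e$ exactly, for all fixed $r$ and $a\ge1$. When $a=1$, it is asymptotic to $2r/(\pi^2/6-1)$ as $r$ grows. For $t\ge2$ and $n^a$ checks, with $r$ and $a\ge t+4$ fixed, the best $e$ is $(2+2/t)\big(\frac{ta}{t+1}+O(t^2)\big)^r$. For $t\ge2$, fixed $r$, and erasure probability $1/(n\ln n)$, the least sufficient number of checks is $\exp\big((\ln n)^{1+1/r+o(1)}\big)$.

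## I. Introduction

The product $C_1\otimes C_2$ of two linear codes of length $n$ consists of the $n\times n$ arrays with all columns in $C_1$ and all rows in $C_2$. Throughout, both components are $[n,n-t]$ MDS codes with $t$ constant. Examples are single parity-check codes and high-rate Reed–Solomon codes. Symbols are erased independently with probability $p$.

The usual decoder works on rows and columns in turn. Schwartz, Siegel, and Vardy [1] proved that for a constant number $r$ of rounds its threshold is $p=n^{-1-1/e_T}$, where
$$e_T=2r\quad(t=1),\qquad e_T=(t+1)\frac{t^r-1}{t-1}\quad(t\ge2).$$
With unlimited rounds the threshold has order $1/n$ (see [2], [3]). No decoder can beat this order, since the redundancy is less than $2tn$. Jiang, Mitzenmacher, and Thaler [4] showed that, for $t\ge2$, the corresponding peeling process on a sparse random graph takes about $\ln\ln n/\ln t$ rounds below its threshold. For recent work on maximum-likelihood decoding of product codes, see [5].

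Rows and columns supply only a few of the parity checks of a product code, and additional checks strengthen an iterative decoder without changing the code. This is the subject of the stopping redundancy of Schwartz and Vardy [6]. It has been developed in [7]–[9], and for product codes in [10]. Those works count the checks needed to decode given erasure patterns when the number of rounds is unlimited. We know of no earlier bounds relating the number of checks, the number of rounds, and the threshold.

In this work we obtain such bounds. Let $r$ and $a$ be constants, and write the best threshold as $n^{-1-1/e}$.

- For $t=1$ and $n^{a+o(1)}$ checks, $a\ge1$, the value of $e$ is given exactly by a recursion, and grows linearly in $r$.
- For $t\ge2$ and $n^a$ checks, $a\ge t+4$, the base $t$ in $e_T$ can be raised to $ta/(t+1)+O(t^2)$, and no further.

The converse bounds hold for every pair of MDS components and every set of checks, of any weights. In particular, no parity-check matrix of polynomial size reaches $p=n^{-1-o(1)}$ in a constant number of rounds.

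As in [1], we view the erasures as a random bipartite graph and look for trees that survive decoding. A general check may involve the whole array, so the trees can no longer be treated separately. We show that light checks fail on suitable large trees, while heavy checks are blocked by what remains of the more numerous small trees. Our construction for $t=1$ uses two known ideas: choosing checks at random [7], and using longer checks as fewer erasures remain (see, e.g., [11]).

Section II collects the tools. Section III treats $t=1$, and Section IV treats $t\ge2$. Section V discusses the results.

## II. Background

We call rows and columns *lines*, and regard them as the vertices of $K_{n,n}$. The cells of the array are its edges, and the erased cells form a random subgraph $G$. The field and the component codes may depend on $n$ in any way. We write $f\ll g$ for $f=o(g)$. An event holds *almost always* if its probability tends to 1 as $n\to\infty$.

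For a line $v$, let $D_v$ be the dual of its component code, placed on the cells of $v$ and extended by zeros. It is MDS of dimension $t$. Thus the values on any $t$ cells of $v$ can be prescribed, and a nonzero word has at most $t-1$ zeros on $v$.

A *check* is a word of the dual of $C_1\otimes C_2$, that is, an array
$$h=\sum_v h_v,\qquad h_v\in D_v .$$
In such a representation, the line $v$ is *active* if $h_v\ne0$.

**Definition 1.** Let $H$ be a set of checks, chosen before the erasures are seen. In one *round*, every $h\in H$ whose support contains exactly one currently erased cell recovers that cell. All checks act simultaneously. We say that $H$ *succeeds in $r$ rounds* if no erasure remains after $r$ rounds, and that it *fails* otherwise.

Removing erasures or adding checks can only shrink the set left after each round. In particular, the probability of success is nonincreasing in $p$. The decoder of [1] is simulated by at most $2n^t$ checks: for each line $v$ and each $t-1$ of its cells, take a nonzero word of $D_v$ vanishing there.

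We will use two first-moment estimates. The probability that $G$ has a cycle is at most $\sum_{j\ge2}(np)^{2j}$, so $G$ is almost always a forest when $np\ll1$. Also, there are at most $4^e$ rooted plane trees with $e$ edges, so
$$E[\text{number of subtrees of $G$ with $e$ edges}]\le 2n(4np)^e. \tag{1}$$
In the other direction we need Janson's inequality.

**Theorem 1 (Janson [12]).** Let $R$ be a random subset of a finite set, with elements chosen independently, and let $(B_i)$ be a finite indexed family of subsets. Put $\mu=\sum_i\Pr[B_i\subseteq R]$ and $\Delta=\sum\Pr[B_i\cup B_j\subseteq R]$. The second sum is over ordered pairs with $B_i\cap B_j\neq\emptyset$, including $i=j$. Then the probability that $R$ contains no $B_i$ is at most $\exp(-\mu^2/(2\Delta))$.

**Theorem 2.** Let $np\le1$, and let $\mathcal F$ be a family of embeddings into $K_{n,n}$ of a tree $T$ with $e\ge1$ edges. The probability that $G$ contains none of them is at most
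$$\exp\big(-|\mathcal F|\,p^e/(16e)^e\big).$$

*Proof.* Here $\mu=|\mathcal F|p^e$. Fix one embedding, and consider a second one that maps exactly the nonempty edge set $F\subseteq T$ into the image of the first.

The vertices of $F$ can be placed in at most $(e+1)^{e+1}$ ways. Since $F$ is a forest, there are at most $e-|F|$ other vertices, each with at most $n$ positions. The other edges all lie in $G$ with probability $p^{e-|F|}$. Summing over $F$ and using $np\le1$ gives
$$\Delta\le\mu\,2^e(e+1)^{e+1}\le\mu(8e)^e .$$
Now apply Theorem 1. ∎

Our last tool says that a light check is a sum over few lines. It is an elementary instance of product expansion [13].

**Theorem 3.** Let $n\ge4t$. A check of weight $w$ has a representation with at most $32tw/n$ active lines.

*Proof.* If $w>n^2/(16t)$, the bound exceeds $2n$. Otherwise, call a line *dense* if $h$ has more than $n/(4t)$ nonzero entries on it, and *sparse* if not. There are at most $4tw/n\le n/4$ dense rows, and the same bound holds for columns.

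Write $h=R+K$, where the rows of $R$ are in $C_2^\perp$ and the columns of $K$ are in $C_1^\perp$. Fix $t$ sparse rows. They form an information set of $C_1^\perp$, so some $z\in C_1^\perp\otimes C_2^\perp$ agrees with $R$ on them. Replace $R,K$ by $R-z,K+z$. Now $K=h$ on these $t$ rows.

At least $3n/4$ columns of $h$ vanish on all $t$ rows, so these columns of $K$ are zero. On any sparse row, $R$ therefore has at least $n/2\ge t$ zeros, and so vanishes. On any sparse column, $K$ then has at least $n/2$ zeros, and so vanishes too. Only dense lines remain active, and there are at most $8tw/n$ of them. ∎

We fix such a representation for every check, and denote its set of active lines by $A(h)$. Every cell in the support of $h$ has an active endpoint. Moreover,
$$\text{if }v\in A(h),\text{ then at most }t-1\text{ cells }vu\text{ have }h(vu)=0\text{ and }u\notin A(h). \tag{2}$$

## III. The Single Erasure Correction Case

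In this section $t=1$, the numbers $r\ge1$ and $a\ge1$ are fixed, and $p=n^{-1-\varepsilon}$ for a fixed $\varepsilon>0$. After rescaling rows and columns, both components are the zero-sum code. For a set $Y$ of lines, add the checks of its rows and subtract those of its columns. The support of the resulting check is the cut between $Y$ and its complement.

**Definition 2.** Let $s_0=1$ and $\beta_i=1-\varepsilon s_i$. If $\beta_i>0$, put
$$j_i=\lfloor a/\beta_i\rfloor,\qquad s_{i+1}=s_i+2j_i .$$
Otherwise put $s_{i+1}=\infty$. Define $e^*(r,a)$ by
$$1/e^*(r,a)=\sup\{\varepsilon:\ \varepsilon s_r<1\}.$$

By induction, each $s_i$ is nondecreasing in $\varepsilon$. Hence $\varepsilon s_r<1$ for all $\varepsilon<1/e^*$, and $\varepsilon s_r>1$ for all $\varepsilon>1/e^*$. In the proofs, about $n^{\beta_i}$ erasures are left after $i$ rounds, and the next round removes $j_i$ edges from each end of a path.

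**Theorem 4.** If $\varepsilon>1/e^*(r,a)$, some set of at most $n^{a+o(1)}$ checks almost always succeeds in $r$ rounds.

*Proof.* By decreasing $\varepsilon$ slightly we may assume it is irrational. Then there is $m\le r$ with $s_m$ finite, $\beta_m<0$, and $\beta_i>0$ for all $i<m$. We may also assume that $G$ is a forest.

The *sides* of an edge in a forest are the two trees into which its deletion splits its component. Let $S_0=G$, and let $S_{i+1}$ consist of the edges of $S_i$ both of whose sides have more than $j_i$ vertices.

Within one component of $S_i$, the retained edges form a subtree, because an edge between two retained edges is retained. If this subtree is nonempty it has two leaves, and at least $j_i$ edges were deleted beyond each. Hence every edge of $S_i$ lies in a subtree of $G$ with $s_i$ edges. By (1) and Markov's inequality, almost always $S_m$ is empty and
$$|S_i|\le K_i:=n^{\beta_i}\ln n\qquad(i<m).$$

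For each $i<m$ put $\theta_i=1/(2K_i)$. Draw $\lceil\theta_i^{-j_i}\ln^2n\rceil$ independent random sets of lines, each containing every line independently with probability $\theta_i$. Let $H$ consist of the cut checks of all these sets. Since $\beta_ij_i\le a$, we have $|H|\le n^{a+o(1)}$.

Fix $G$ with the properties above, and let $x\in S_i\setminus S_{i+1}$. One side of $x$ has at most $j_i$ vertices. With probability at least
$$\theta_i^{j_i}(1-\theta_i)^{2K_i}\ge\theta_i^{j_i}/4,$$
a random set contains this side and no other non-isolated vertex of $S_i$. Its cut then meets $S_i$ in $x$ alone. The probability that $H$ has no such check for $x$ is at most $\exp(-\frac14\ln^2n)$.

By a union bound, almost always every such $x$ has a check of this kind. By induction, the erasures left after $i$ rounds then lie in $S_i$, and decoding succeeds. Averaging over $H$ gives a fixed set of checks with the required property. ∎

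**Theorem 5.** If $\varepsilon<1/e^*(r,a)$, every set $H$ of at most $n^{a+o(1)}$ checks almost always fails in $r$ rounds.

*Proof.* Now $\beta_0,\dots,\beta_r>0$. Choose $\delta>0$ so that
$$(j_l+1)(\beta_l-\delta)>a\qquad(0\le l<r). \tag{3}$$
For a path $P$ with $s_i$ edges and $l\le i$, let $P^{(l)}$ be obtained by deleting $j_0+\dots+j_{l-1}$ edges from each end. Thus $P^{(i)}$ is the central edge.

We make the following definitions for $i=0,1,\dots,r$ in turn. They depend on $H$ but not on $G$.

- A path $P$ of $K_{n,n}$ with $s_i$ edges is *good* if, for every $l<i$, neither the first nor the last $j_l+1$ vertices of $P^{(l)}$ are contained in $A(h)$ for any $l$-light $h\in H$.
- A cell is *$i$-good* if at least half of the paths with $s_i$ edges centered on it are good.
- A check is *$i$-heavy* if its support has at least $n^{2-\beta_i+\delta}$ cells that are $i$-good. Otherwise it is *$i$-light*.

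We first show, by induction on $i$, that a fraction $1-o(1)$ of the paths with $s_i$ edges are good. This is trivial for $i=0$.

Let $l<i$. By induction, all but $o(n^2)$ cells are $l$-good. Call a line *exceptional* if more than $n/4$ of its cells are not $l$-good. There are $o(n)$ such lines.

An $l$-light check has weight $o(n^2)$, so $|A(h)|\le n/4$ by Theorem 3. By (2), each active line that is not exceptional contains at least $n/2$ cells that are $l$-good and lie in the support. Hence $A(h)$ has at most $4n^{1-\beta_l+\delta}$ lines that are not exceptional.

Now take a uniformly random path with $s_i$ edges, and consider its vertices at $j_l+1$ specified positions. The probability that one of them is exceptional is $o(1)$. The probability that none is exceptional and all lie in $A(h)$, for some $l$-light $h$, is at most
$$|H|\cdot O\big(n^{-(j_l+1)(\beta_l-\delta)}\big),$$
which is $o(1)$ by (3). This completes the induction.

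Next let $h$ be $l$-heavy, with $l<r$. Split the $l$-good cells of its support into two nearly equal parts. Each part contains the centers of $\Omega(n^{s_l+1-\beta_l+\delta})$ good paths with $s_l$ edges, and $p^{s_l}=n^{-s_l-1+\beta_l}$. By Theorem 2, $G$ contains one of these paths except with probability $\exp(-\Omega(n^\delta))$.

So, almost always, for every $l<r$ the support of every $l$-heavy check in $H$ contains two distinct centers of good paths of $G$ with $s_l$ edges. Since $\beta_r>0$, Theorem 2 also shows that $G$ almost always contains a good path with $s_r$ edges. Assume both events hold.

We claim that after $l$ rounds, $P^{(l)}$ is still erased for every good path $P\subseteq G$ with $s_i$ edges, $l\le i\le r$. This is clear for $l=0$. Suppose it holds for some $l<r$. The case $i=l$ shows that each $l$-heavy check still has two erasures in its support, so it does nothing in round $l+1$.

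Let $i>l$, and suppose an $l$-light check $h$ recovers an edge $x$ of $P^{(l+1)}$ in this round. Then $h$ vanishes on all other edges of $P^{(l)}$. One endpoint of $x$ is active, so by (2) all vertices of $P^{(l)}$ on that side of $x$ are active. These include the first or the last $j_l+1$ vertices, which is impossible since $P$ is good.

This proves the claim. Its case $l=r$ shows that an erasure survives. ∎

For example, $e^*(r,1)=3,6,9,11,14$ for $r=1,\dots,5$, whereas $e_T=2,4,6,8,10$. For large $r$ the recursion can be replaced by an integral.

**Corollary 1.** For fixed $a\ge1$,
$$\lim_{r\to\infty}\frac{e^*(r,a)}{r}=\frac2{I(a)},\qquad I(a)=\int_0^1\frac{d\beta}{\lfloor a/\beta\rfloor}.$$
The limit is $2/(\pi^2/6-1)\approx3.10$ for $a=1$, and is asymptotic to $4a$ as $a\to\infty$.

*Proof.* Let $m(\varepsilon)$ be the first index with $\beta_i\le0$, and let $\ell_j$ be the length of $(\frac a{j+1},\frac aj]\cap(0,1]$. Inside this interval $\beta_i$ decreases in steps of $2\varepsilon j$, and earlier steps are no longer. So it spends $\ell_j/(2\varepsilon j)+O(1)$ steps there. It spends at most $a/(2\varepsilon J^2)+1$ steps in $(0,a/J]$.

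Letting $\varepsilon\to0$ and then $J\to\infty$ gives $2\varepsilon m(\varepsilon)\to\sum_j\ell_j/j=I(a)$. The limit follows, since $\varepsilon s_r<1$ exactly when $m(\varepsilon)>r$. Finally,
$$I(1)=\sum_{j\ge1}\frac1{j^2(j+1)}=\frac{\pi^2}6-1,$$
and $a/\beta-1<\lfloor a/\beta\rfloor\le a/\beta$ gives $I(a)\sim1/(2a)$. ∎

## IV. The Multiple Erasure Correction Case

We now fix $t\ge2$. A word of $D_v$ can then be made to vanish on $t-1$ erasures, so a check can bypass entire branches of a tree. This leads to exponential growth in $r$. In this section $r$ and $a$ may depend on $n$. Put
$$b=\frac{ta}{t+1},\qquad e^-=\Big(2+\frac2t\Big)(b-t-1)^r,\qquad e^+=\Big(2+\frac2t\Big)(b+t^2+5)^r .$$

**Definition 3.** A *certificate* is a subtree of $K_{n,n}$, rooted at a leaf, with some vertices *marked*. The root is unmarked, its child is marked, and all other unmarked vertices are leaves. Every marked vertex has at most $t-1$ unmarked children. The edge at the root is the *target*.

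Each certificate yields a check. Going down from the root, choose for each marked vertex $v$ a word $h_v\in D_v$ that vanishes on the edges to its unmarked children. On the edge to its parent, let $h_v$ equal 1 if that edge is the target, and let it cancel the parent's word otherwise. At most $t$ values are prescribed, so this is possible.

The sum of these words is 1 on the target and 0 on the other edges of the certificate. It is also 0 on every cell with no marked endpoint.

**Theorem 6.** Let $t+4\le a\le\frac13\ln n$, and let $H$ contain one such check for each certificate with at most $k=\lfloor a\rfloor-2$ edges. Then $|H|\le n^a$. For every $r\ge1$, the set $H$ succeeds in $r$ rounds on every forest whose components have fewer than $e^-$ edges.

*Proof.* A certificate with $j$ edges has at most $4^j$ shapes, $2^j$ markings, and $2n^{j+1}$ placements. Hence $|H|\le(8n)^{k+1}\le8^an^{a-1}\le n^a$.

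Let $S$ be a forest and $uv$ one of its edges. The *branch* $B(u,v)$ is the component of $v$ in $S-uv$, rooted at $v$. Consider certificates contained in $S$ that have root $u$, have target $uv$, and contain all edges of $S$ at their marked vertices. Let $w(u,v)$ be the least number of edges in such a certificate. Then
$$w(u,v)=1+\min_Z\Big(|Z|+\sum_{y\notin Z}w(v,y)\Big), \tag{4}$$
where $y$ ranges over the children of $v$, and $Z$ over sets of at most $t-1$ children. If $w(u,v)\le k$, some check of $H$ has $uv$ as the only edge of $S$ in its support.

Call a vertex *low* if its degree in $S$ is at most $t$. Let $\ell(u,v)$ be the number of low vertices in $B(u,v)$, and let $|B(u,v)|$ be the number of all its vertices. We claim that
$$w(u,v)\le|B(u,v)|,\qquad w(u,v)\le(1+1/t)\,\ell(u,v). \tag{5}$$
The first bound follows by marking the whole branch. We prove the second by induction.

Suppose first that all $d\ge0$ children of $v$ are leaves. Then $w(u,v)=d+1$, while $\ell(u,v)$ equals $d+1$ if $d<t$ and $d$ if $d\ge t$. The bound holds in both cases. Otherwise some child $y_0$ has $w(v,y_0)\ge2$. Since $t\ge2$, we may take $Z=\{y_0\}$ in (4). This gives $w(u,v)\le\sum_yw(v,y)$, summed over all children, and the induction hypothesis applies.

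Now let $S_0$ be the erased forest. Let $S_{i+1}$ consist of the edges $uv$ of $S_i$ with $w(u,v)>k$ and $w(v,u)>k$, computed in $S_i$. By induction, the erasures left after $i$ rounds lie in $S_i$.

Suppose $S_r$ contains an edge, and let $U_i$ be the component of $S_i$ containing it. Let $\phi_i$ be the number of vertices of degree at most $t$ in $U_i$. Then $\phi_r\ge2$.

Take a vertex $v$ of degree at most $t$ in $U_{i+1}$, and a neighbor $u$ of $v$ in $U_{i+1}$. Apply (4) in $S_i$, with $Z$ the set of the other neighbors of $v$ in $U_{i+1}$. Since $w(u,v)\ge k+1$, we get
$$\sum_y w(v,y)\ge k+1-t,$$
where $y$ ranges over the neighbors of $v$ in $U_i$ that lie outside $U_{i+1}$.

Because $U_{i+1}$ is a subtree of $U_i$, these branches $B(v,y)$ are disjoint, over all choices of $v$ and $y$. Put $\kappa=\frac t{t+1}(k+1-t)$. By (5), $\phi_i\ge\kappa\phi_{i+1}$, and $U_0$ has at least
$$(k+1-t)\phi_1\ge(2+2/t)\kappa^r$$
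edges. Since $\kappa>b-t-1\ge1$, this exceeds $e^-$. ∎

For the converse we use trees for which the second bound in (5) is nearly tight. They take the place of the exact undecodable trees of [1].

**Definition 4.** A *$d$-fan* is a rooted tree whose root has $d$ children, each of which has $t$ children that are leaves. Let $T_0$ be a single edge, called the *center*. Obtain $T_{s+1}$ from $T_s$ by making every leaf the root of a new $d$-fan.

**Theorem 7.** Let $r\ge1$, $a\ge1$, and $np\le1$, and suppose that
$$\big(32e^+/(np)\big)^{e^+}\ll n .$$
Then every set $H$ of at most $n^a$ checks almost always fails in $r$ rounds.

*Proof.* Put
$$d=t-1+\Big\lceil\frac{a+4}{t+1}\Big\rceil,\qquad L=dt,\qquad g=(d-t+1)(t+1).$$
Then $d\ge t$, $a+4\le g\le\frac32L$, and $L\le b+t^2+4$. The tree $T_s$ has
$$e_s=1+(2+2/t)(L+\dots+L^s)$$
edges. Thus $2g\le e_r\le e^+$ and $e_r\ge Le_{r-1}$.

Let $Q=32e_r/(np)$, so that $Q^{e_r}\ll n$. This implies $e_r\le(1+o(1))\ln n/\ln\ln n$. In particular, $a$, $r$, and $g$ are $o(\ln n)$, and
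$$(\ln n)^{2g}\le n^{1+o(1)}. \tag{6}$$

For a set $W$ of cells and $s\le r$, at least $|W|(n/2)^{e_s-1}$ embeddings of $T_s$ have their center in $W$. By Theorem 2,
$$\Pr[\text{no copy of $T_s$ in $G$ has its center in }W]\le\exp\big(-|W|\,Q^{-e_s}/n\big). \tag{7}$$

Call a check *heavy* if its weight is at least $n^{1+1/L}\ln^2n$, and *light* otherwise. We show that three events hold almost always.

1. *$G$ contains a copy of $T_r$.* Apply (7) with $W$ the set of all cells.

2. *For every $s<r$, the support of every heavy check in $H$ contains two distinct centers of copies of $T_s$ in $G$.* Split the support into two nearly equal parts. Since $Q^{e_s}\le n^{1/L}$, the bound (7) for each part is at most $\exp(-\frac13\ln^2n)$. There are at most $2rn^a=\exp(o(\ln^2n))$ cases, so a union bound applies.

3. *No light check in $H$ vanishes on all edges of a $d$-fan of $G$ whose root is active.* Suppose $h$ does. By (2), at least $d-t+1$ children of the root are active. Take $d-t+1$ of them. Together with the root and their leaves they form a tree with $g$ edges.

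   The root has at most $2n$ positions. Every other vertex of this tree is joined to an active parent by a zero of $h$. By (2) and Theorem 3, it has at most
   $$|A(h)|+t-1\le t|A(h)|\le32t^2n^{1/L}\ln^2n$$
   positions. All $g$ edges must be erased, and $p\le1/n$. By (6), the probability that this happens for some light check is at most
   $$n^a\cdot2n\cdot\big(32t^2n^{1/L-1}\ln^2n\big)^g\le n^{a+7/2-g+o(1)}=o(1).$$

Assume all three events. We claim that after $s$ rounds, in every copy of $T_j$ in $G$ with $s\le j\le r$, the inner copy of $T_{j-s}$ is still erased. This is clear for $s=0$. Suppose it holds for some $s<r$. By the case $j=s$ and the second event, heavy checks do nothing in round $s+1$.

Let $j>s$ and $i=j-s-1$. Suppose a light check $h$ recovers an edge $x$ of the inner $T_i$ in this round. Then $h$ vanishes on all other edges of the inner $T_{i+1}$.

Start at an active endpoint of $x$ and walk away from $x$. A vertex that is not a leaf of $T_i$ has at least $t$ edges of $T_i$ leading away from $x$. By (2), one of them leads to another active vertex. We therefore reach an active leaf of $T_i$. This leaf is the root of a $d$-fan of $T_{i+1}$ on which $h$ vanishes, contrary to the third event.

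This proves the claim. By the first event, an erasure survives all $r$ rounds. ∎

**Corollary 2.** Fix $t\ge2$, $r\ge1$, and $a\ge t+4$.

- If $p\ll n^{-1-1/e^-}$, some set of at most $n^a$ checks almost always succeeds in $r$ rounds.
- If $p\gg n^{-1-1/e^+}$, every set of at most $n^a$ checks almost always fails in $r$ rounds.

As $a\to\infty$, both $e^-$ and $e^+$ are asymptotic to $2a^r\big(\frac t{t+1}\big)^{r-1}$.

*Proof.* The first part follows from Theorem 6 and (1). For the second, apply Theorem 7 with $\min(p,1/n)$ in place of $p$. The last statement is immediate from the definitions. ∎

The same theorems give the cost of decoding close to the maximum-likelihood order $1/n$.

**Corollary 3.** Fix $t\ge2$ and $0<\delta<1$, and let $1/\ln n\le np\ll1$. The following statements hold almost always.

- For fixed $r$, some set of at most $\exp\big((\ln n)^{1+1/r}\big)$ checks succeeds in $r$ rounds. Any given set of at most $\exp\big((\ln n)^{1+(1-\delta)/r}\big)$ checks fails.
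- For fixed $a>t+4$, some set of at most $n^a$ checks succeeds in $\big\lceil\frac{\ln\ln n}{\ln(b-t-1)}\big\rceil$ rounds. Any given set of at most $n^a$ checks fails in $\big\lfloor\frac{(1-\delta)\ln\ln n}{\ln(b+t^2+5)}\big\rfloor$ rounds.

The failure statements also hold for all larger $p$.

*Proof.* In the first part take $a=\frac13(\ln n)^{1/r}$ for success and $a=(\ln n)^{(1-\delta)/r}$ for failure.

In both success statements $e^-=\Omega(\ln n)$. Since $np\ll1$, the graph $G$ is almost always a forest, and by (1) its components have fewer than $e^-$ edges. So Theorem 6 applies.

In both failure statements $e^+=O((\ln n)^{1-\delta})$. Hence $(32e^+/(np))^{e^+}=n^{o(1)}$, and Theorem 7 applies. ∎

Table I summarizes the results for a constant number of rounds.

**Table I.** The value of $e$ in the threshold $n^{-1-1/e}$, for MDS components of redundancy $t$ and fixed $r$ and $a$.

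| Redundancy | Rows and columns in turn [1] | Number of checks allowed | Best possible $e$ |
|---|---|---|---|
| $t=1$ | $2r$ | $n^{a+o(1)}$, $a\ge1$ | exactly $e^*(r,a)$ |
| $t\ge2$ | $(t+1)\frac{t^r-1}{t-1}$ | $n^a$, $a\ge t+4$ | between $e^-$ and $e^+$ |

## V. Conclusion

We have shown how far redundant parity checks can improve the fixed-round thresholds of [1] for MDS components of constant redundancy. For $t=1$ the best exponent is known exactly. Even $n^{1+o(1)}$ checks improve the linear growth of $e$, because long cuts become useful once few erasures remain. For $t\ge2$ the checks change the base of the exponential growth, and our bounds on this base differ by an amount independent of $a$ and $r$.

The converse bounds also cover stronger constituent decoders. Suppose a constituent decoder recovers every symbol determined by a $\rho$-dimensional space of checks. It suffices to use the words of minimal support in that space. Each is determined up to a scalar by $\rho-1$ of its zeros, so at most $n^{2\rho-2}$ checks simulate the decoder. Hence polynomially many constituent decoders of bounded redundancy also cannot reach $p=n^{-1-o(1)}$ in a constant number of rounds.

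We have not determined the exact exponent for $t\ge2$ and a given $a$. Nor have we treated Tanner graphs with hidden variables, or components whose redundancy grows with $n$.
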